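\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Proof of Global Convergence for\\ Inertial Forward-Backward Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many optimization problems ask for a minimizer of a smooth convex function plus a convex function with a tractable proximal operator. Johnstone and Moulin showed that Inertial Forward-Backward Splitting (I-FBS) converges weakly on such problems in a real Hilbert space. Their theorem allows any momentum sequence in $[0,1]$ with upper limit below one, non-decreasing step-sizes, and summable errors. We give a short, self-contained proof. Instead of the iterate, we follow the point where it would come to rest if it moved on by momentum alone. Up to a summable term, these points satisfy the same first-order inequality as the iterates of the method without inertia. This removes the second-order difference inequality of the earlier proofs, the lemma needed to resolve it, and the separate argument that cluster points are optimal. For exact proximal steps, the same inequality gives an $o(1/k)$ objective rate and an explicit bound on the manifold identification period in $\ell_1$-regularized problems.
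\end{abstract}

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{prob}
\underset{x\in\HH}{\text{minimize}}\ \ F(x)=f(x)+g(x)
\end{equation}
on a real Hilbert space $\HH$. Both terms are closed, proper and convex, and $f$ has a Lipschitz gradient. A prominent instance is sparse optimization, in which $\rho>0$ is a regularization weight:
\[
(\text{Problem SO})\qquad \underset{x\in\mathbb{R}^n}{\text{minimize}}\ \ f(x)+\rho\|x\|_1 .
\]

\subsection{Background}

Forward-backward splitting (FBS) alternates a gradient step on $f$ with a proximal step on $g$. Its convergence proof is brief. Each step reduces the squared distance to every minimizer by at least a multiple of the objective gap. Hence the distances converge and the gaps tend to zero, and Opial's argument \cite{Opial} gives weak convergence.

The inertial version, I-FBS, takes its step from the extrapolated point $x^k+\alpha_k(x^k-x^{k-1})$, and the distance to a minimizer may then increase. Johnstone and Moulin \cite[Theorem 4.1]{JM15} showed that weak convergence nevertheless holds whenever $\alpha_k\in[0,1]$ and $\limsup\alpha_k<1$, however irregular the sequence may be. They later reported errors in the proof. Their revised paper \cite[Theorem 1]{JM16} gives a corrected one, for a larger family of methods but with exact proximal steps.

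\subsection{Contributions of this Paper}

We show that the brief proof for FBS also works for I-FBS, provided it is applied to the \emph{resting points}
\begin{equation}\label{rest}
u^k=x^k+(\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots)(x^k-x^{k-1}).
\end{equation}
The point $u^k$ is the limit the iterates would have if only extrapolation were performed from time $k$ onward. Extrapolation therefore does not move it. It is moved only by the forward-backward step, magnified by a bounded factor.

The resulting proof consists of one inequality, used at two test points, and two telescoping sums. It keeps all the generality of \cite[Theorem 4.1]{JM15}, including the errors, and it shows in addition that the objective gaps are summable. Statement (ii) of that theorem is false as printed. We prove its corrected form, and give counterexamples to the printed one.

Sections \ref{sec:prelim} and \ref{sec:ifbs} fix notation and review the earlier proofs. The new proof is that of Theorem \ref{thm:main}. The remainder of Section \ref{sec:global} and Section \ref{sec:so} contain consequences and complements on which it does not depend.

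\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}

Write $F^*=\inf F$, and let $X^*$ be the possibly empty set of minimizers. For $S\subset\HH$ put $d(0,S)=\inf_{s\in S}\|s\|$. For $\epsilon\ge0$, the set $\partial_\epsilon g(x)$ consists of all $v$ such that
\begin{equation}\label{subgrad}
g(x)\le g(z)+\langle v,x-z\rangle+\epsilon\qquad\forall z\in\HH .
\end{equation}
We use two standard facts about the weak topology. Bounded sequences have weakly convergent subsequences, and closed convex functions are weakly lower semicontinuous \cite{BC}.

By \emph{telescoping} we mean the following observation. If $a_k,b_k,c_k\ge0$ satisfy $a_{k+1}+b_k\le a_k+c_k$ and $\sum c_k<\infty$, then $a_k$ converges and $\sum b_k<\infty$. Indeed, the nonnegative quantity $a_k+\sum_{j\ge k}c_j$ drops by at least $b_k$ at step $k$.

\subsection{Proximal Operators}

For $\lambda>0$ and $\epsilon\ge 0$ let
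\[
\prox^{\epsilon}_{\lambda g}(p)=\{x:\ p-x\in\lambda\,\partial_\epsilon g(x)\}.
\]
This set contains the exact proximal point, and reduces to it when $\epsilon=0$. The scaling is the one used in the proof in \cite{JM15}. Writing $\partial_\epsilon(\lambda g)$ instead amounts to replacing $\epsilon$ by $\epsilon/\lambda$. For the step-sizes considered below, this does not affect summability of the errors.

\subsection{Smoothness and Convexity}

\noindent{\bf Assumption 1.} The functions $f$ and $g$ are closed, proper and convex, $f$ is G\^ateaux differentiable on $\HH$ with an $L$-Lipschitz gradient for some $L>0$, and $F^*$ is finite.
\medskip

In \cite{JM15} the gradient is assumed to be $1/L$-cocoercive, which implies the Lipschitz condition by the Cauchy--Schwarz inequality. Adding the descent lemma $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2$ to the convexity inequality $f(y)\le f(z)+\langle\nabla f(y),y-z\rangle$ gives
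\begin{equation}\label{threept}
f(x)\le f(z)+\langle\nabla f(y),x-z\rangle+\frac L2\|x-y\|^2\qquad\forall x,y,z\in\HH .
\end{equation}

\section{I-FBS}\label{sec:ifbs}

Starting from any $x^0,x^1\in\HH$, and writing $\Delta_k=x^k-x^{k-1}$, the method is
\[
\text{(I-FBS-$\epsilon$)}:\ \forall k\ge1,\quad\left|
\begin{array}{l}
y^{k+1}=x^k+\alpha_k\Delta_k,\\[2pt]
x^{k+1}\in\prox^{\epsilon_k}_{\lambda_k g}\big(y^{k+1}-\lambda_k\nabla f(y^{k+1})\big).
\end{array}\right.
\]
We call it I-FBS when every $\epsilon_k$ is zero. The second line says that
\begin{equation}\label{v}
v^{k+1}\triangleq\frac{y^{k+1}-x^{k+1}}{\lambda_k}-\nabla f(y^{k+1})\in\partial_{\epsilon_k}g(x^{k+1}).
\end{equation}

\subsection{Known Convergence Results}

The proofs in \cite{JM15,JM16} follow a plan due to Alvarez \cite{Alv} and Alvarez and Attouch \cite{AA}, which Moudafi and Oliny \cite{MO} carried over to splitting methods. Related results are in \cite{LP,LFP}. An energy estimate first gives $\sum\|\Delta_k\|^2<\infty$. Then, with $\varphi_k=\|x^k-x^*\|^2$ and $x^*\in X^*$, four steps precede Opial's argument:
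\begin{enumerate}[(a)]
\item derive a second-order inequality $\varphi_{k+1}-\varphi_k\le\alpha_k(\varphi_k-\varphi_{k-1})+\delta_k$ with $\sum\delta_k<\infty$;
\item pass to positive parts and solve the resulting recursion, to get $\sum[\varphi_k-\varphi_{k-1}]_+<\infty$;
\item deduce that $\varphi_k$ converges;
\item show by a further argument that weak cluster points are minimizers.
\end{enumerate}
In \cite{JM15}, step (a) uses cocoercivity and the approximate monotonicity of $\partial_\epsilon g$. The most economical version of the plan that we know follows Chambolle and Dossal \cite{CD}, who obtain both the energy estimate and (a) from the one-step inequality of Beck and Teboulle \cite[Lemma 2.3]{BT}. We take that inequality and that derivation of the energy estimate from them. Our simplification concerns (a)--(d), which are replaced by telescoping the single first-order inequality (\ref{fejer}).

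\subsection{Known Uses of the Auxiliary Sequence}

Points of the form $u^k=x^{k-1}+t_k\Delta_k$ with $t_k=1+\alpha_kt_{k+1}$ are not new. They appear in the analysis of FISTA \cite{BT}, and in the recent proofs that its iterates converge \cite{JR,BFN} (see \cite{BM} for an exposition). For smooth problems, Ghadimi, Feyzmahdavian and Johansson \cite{GFJ} use them to cancel the momentum term, as do Sebbouh, Gower and Defazio \cite{SGD} for the stochastic heavy-ball method. The closest work is that of Attouch and Cabot \cite{AC}, to whom we owe the series in (\ref{rest}) for a general momentum sequence.

In the forward-backward analyses just cited, $u^k$ enters through the Lyapunov function $2\lambda t_k^2(F(x^k)-F^*)+\|u^k-x^*\|^2$. Its decrease is derived from the condition $t_{k+1}^2-t_{k+1}\le t_k^2$, which is not available here. For example, if $\alpha_k$ alternates between $0$ and $3/4$, then $t_k$ alternates between $1$ and $7/4$, and the condition fails at every other step. Our observation is that bounded $t_k$ require neither this condition nor the weighted objective term: the distance $\|u^k-x^*\|^2$ alone decreases up to a summable error.

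\section{A Global Analysis of I-FBS}\label{sec:global}

\begin{theorem}\label{thm:main}
Let Assumption 1 hold, and let $0<\lambda_1\le\lambda_2\le\cdots\le1/L$. Let $\alpha_k\in[0,1]$ with $\limsup\alpha_k<1$, and let $\epsilon_k\ge0$ with $\sum\epsilon_k<\infty$. Then every sequence generated by I-FBS-$\epsilon$ has the following properties.
\begin{enumerate}[(i)]
\item $\sum_{k\ge1}\|\Delta_k\|^2<\infty$.
\item $d\big(0,\nabla f(x^k)+\partial_{\epsilon_{k-1}}g(x^k)\big)\to0$ and $d\big(0,\nabla f(y^k)+\partial_{\epsilon_{k-1}}g(x^k)\big)\to0$.
\item If $X^*\ne\emptyset$, then $x^k$ converges weakly to a point of $X^*$, and $\sum_{k\ge2}(F(x^k)-F^*)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Add (\ref{subgrad}) and (\ref{threept}) with $x=x^{k+1}$, $y=y^{k+1}$, $v=v^{k+1}$ and $\epsilon=\epsilon_k$, and multiply by $2\lambda_k$. Since $\lambda_kL\le1$ and $2\langle y-x,x-z\rangle+\|y-x\|^2=\|y-z\|^2-\|x-z\|^2$, we obtain
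\begin{equation}\label{key}
\|x^{k+1}-z\|^2-\|y^{k+1}-z\|^2\le2\lambda_k\big(F(z)-F(x^{k+1})+\epsilon_k\big)\qquad\forall z\in\HH .
\end{equation}
Here $F(x^{k+1})$ is finite, by (\ref{v}) and because $g$ is proper.

\subsubsection*{Proof of statements (i) and (ii)}
Let $V_k=F(x^k)-F^*+\|\Delta_k\|^2/(2\lambda_{k-1})\ge0$. For $k\ge2$, take $z=x^k$ in (\ref{key}), divide by $2\lambda_k$, and use $\lambda_{k-1}\le\lambda_k$:
\begin{equation}\label{energy}
V_{k+1}+(1-\alpha_k^2)\frac{\|\Delta_k\|^2}{2\lambda_{k-1}}\le V_k+\epsilon_k .
\end{equation}
Telescoping gives (i), because $\limsup\alpha_k<1$ and $\lambda_{k-1}\le 1/L$.

By (\ref{v}) and the Lipschitz condition, both $\|\nabla f(y^{k+1})+v^{k+1}\|$ and $\|\nabla f(x^{k+1})+v^{k+1}\|$ are at most
\begin{equation}\label{resid}
(\lambda_k^{-1}+L)\,\|y^{k+1}-x^{k+1}\|=(\lambda_k^{-1}+L)\,\|\alpha_k\Delta_k-\Delta_{k+1}\| .
\end{equation}
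This tends to zero by (i), which proves (ii).

\subsubsection*{Proof of statement (iii)}
Choose $\overline\alpha\in[0,1)$ and an integer $K\ge0$ such that $\alpha_k\le\overline\alpha$ for $k>K$. Define
\[
t_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots,\qquad u^k=x^k+(t_k-1)\Delta_k .
\]
Comparison with a geometric series gives $1\le t_k\le T\triangleq K+1/(1-\overline\alpha)$. Since $t_k-1=\alpha_kt_{k+1}$,
\[
u^{k+1}=x^k+t_{k+1}\Delta_{k+1},\qquad u^k=x^k+t_{k+1}\alpha_k\Delta_k .
\]
Fix $z\in X^*$ and $k\ge 1$, and consider the polynomial
\[
P(t)=\|x^k+t\Delta_{k+1}-z\|^2-\|x^k+t\alpha_k\Delta_k-z\|^2 .
\]
It has the form $At+Bt^2$ with $B\le\|\Delta_{k+1}\|^2$, so $P(t)=tP(1)+t(t-1)B$. Now $P(1)$ is the left side of (\ref{key}), while $P(t_{k+1})=\|u^{k+1}-z\|^2-\|u^k-z\|^2$. As $1\le t_{k+1}\le T$ and $F(x^{k+1})\ge F(z)=F^*$, it follows that
\begin{equation}\label{fejer}
\|u^{k+1}-z\|^2+2\lambda_k\big(F(x^{k+1})-F^*\big)\le\|u^k-z\|^2+T(T-1)\|\Delta_{k+1}\|^2+2T\lambda_k\epsilon_k .
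\end{equation}
The last two terms are summable, and $\lambda_k\ge\lambda_1$. By telescoping, $\|u^k-z\|$ converges for each $z\in X^*$, and $\sum_{k\ge2}(F(x^k)-F^*)<\infty$.

We finish with Opial's argument. The sequence $u^k$ is bounded, and $u^k-x^k\to0$ by (i). Since $F(x^k)\to F^*$, weak lower semicontinuity places every weak subsequential limit of $u^k$ in $X^*$. If $p$ and $q$ are two such limits, then
\[
2\langle u^k,p-q\rangle=\|u^k-q\|^2-\|u^k-p\|^2+\|p\|^2-\|q\|^2
\]
converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. Hence $u^k$, and with it $x^k$, converges weakly to a point of $X^*$.
\end{proof}

Because (\ref{fejer}) retains the objective gap, it also yields a rate. The $o(1/k)$ behavior below was anticipated in \cite[footnote 2]{JM16}; see \cite{AC} for rates under growth conditions on $t_k$. We set $\lambda_0=\lambda_1$, so that $V_1$ is defined.

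\begin{corollary}\label{cor:rate}
In Theorem \ref{thm:main}, let every $\epsilon_k$ be zero and let $x^*\in X^*$. Then $F(x^k)-F^*\le V_k=o(1/k)$. If moreover $F(x^1)<\infty$ and $\alpha_k\le\overline\alpha<1$ for all $k$, then, with $T=1/(1-\overline\alpha)$,
\begin{equation}\label{C}
V_k\le\frac{C}{2\lambda_1(k-1)}\quad\forall k\ge2,\qquad C\triangleq\big(\|x^1-x^*\|+(T-1)\|\Delta_1\|\big)^2+2\lambda_1T^3V_1 .
\end{equation}
\end{corollary}

\begin{proof}
The sequence $\{V_k\}_{k\ge2}$ is non-increasing by (\ref{energy}), and summable by (i) and (iii). Hence $\frac k2V_k\le\sum_{j>k/2}V_j\to0$.

Under the further hypotheses we may take $K=0$, and (\ref{energy}) holds from $k=1$. Summing it gives $\sum_{k\ge1}\|\Delta_k\|^2/(2\lambda_{k-1})\le TV_1$. Add $\|\Delta_{k+1}\|^2$ to both sides of (\ref{fejer}), divide by $2\lambda_k$, and use $\lambda_k\le\lambda_{k+1}$:
\[
V_{k+1}\le\frac{\|u^k-x^*\|^2}{2\lambda_k}-\frac{\|u^{k+1}-x^*\|^2}{2\lambda_{k+1}}+T^2\,\frac{\|\Delta_{k+1}\|^2}{2\lambda_k}.
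\]
Therefore $(k-1)V_k\le\sum_{j\ge2}V_j\le\|u^1-x^*\|^2/(2\lambda_1)+T^3V_1\le C/(2\lambda_1)$.
\end{proof}

\subsection{The Form of Statement (ii)}

In \cite{JM15}, statement (ii) is printed with the sets $\nabla f(x^k)+\partial_{\epsilon_k}g(x^k)$ and $\nabla f(y^k)+\partial_{\epsilon_k}g(y^k)$. We have used the tolerance $\epsilon_{k-1}$ with which $x^k$ was computed, and have taken the subdifferential at $x^k$ in both sets. For exact steps, our first limit coincides with the first printed one and with the revised statement \cite[Theorem 1(ii)]{JM16}. Two examples show that both changes are necessary. In each, $L=\lambda_k=1$ and $\alpha_k=1/2$.

First let $\HH=\mathbb{R}$, $f=0$ and $g=|\cdot|$. Put $x^k=2^{-k}$ for even $k$, $x^k=0$ for odd $k$, and $\epsilon_k=2|x^{k+1}|$. Then $|v^{k+1}|=\frac32\,2^{-k}\le1$ for $k\ge1$. Since $[-1,1]\subset\partial_{2|x|}g(x)$, condition (\ref{v}) holds. For even $k\ge2$ we have $\epsilon_k=0$ and $y^k<0<x^k$, so both printed sets are at distance $1$ from the origin.

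Second, the subdifferential at $y^k$ can be empty infinitely often, even with exact steps. Let $g$ be the indicator function of the closed unit disk in $\mathbb{R}^2$, let $f(x)=-3x_1$, and let $x^0=x^1=(0,1)$. Since $\|y^{k+1}\|\le2$, the point $x^{k+1}$ is the unit vector in the direction of $y^{k+1}+(3,0)$. In particular, $x_2^{k+1}$ is a positive multiple of $3x_2^k-x_2^{k-1}$. If the iterates were eventually constant, they would equal the minimizer $(1,0)$, and backward induction would give $x_2^0=0$, which is false. So $x^k\ne x^{k-1}$ infinitely often, and for each such $k$ the point $y^{k+1}$ lies outside the disk.

\subsection{The General Inertial Proximal Splitting Scheme}

The scheme of \cite{JM16} evaluates the gradient at a second extrapolated point $w^{k+1}=x^k+\gamma_k\Delta_k$. That is, $\nabla f(w^{k+1})$ replaces $\nabla f(y^{k+1})$ in (\ref{v}). The choice $\gamma_k=0$ gives the method of \cite{MO}. Our proof also yields \cite[Theorem 1]{JM16}, with errors allowed.

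\begin{corollary}
Let Assumption 1 hold, let $\epsilon_k\ge0$ be summable, and let $\lambda_k>0$ be non-decreasing and bounded. Suppose that, for some $\overline\alpha<1$ and $\eta>0$ and all $k$,
\[
0\le\gamma_k\le1,\qquad\lambda_kL\gamma_k\le\alpha_k\le\overline\alpha,\qquad 2-\lambda_kL(1-\gamma_k)-\alpha_k-\alpha_{k+1}\ge\eta .
\]
Then statements (i)--(iii) hold for this scheme.
\end{corollary}

\begin{proof}
Using (\ref{threept}) with $y=w^{k+1}$ gives (\ref{key}) with the additional term
\[
R_k=\lambda_kL\|\Delta_{k+1}-\gamma_k\Delta_k\|^2-\|\Delta_{k+1}-\alpha_k\Delta_k\|^2
\]
on the right. In $R_k$, the coefficient of $2\langle\Delta_{k+1},\Delta_k\rangle$ is $\alpha_k-\lambda_kL\gamma_k\ge0$. From $2\langle\Delta_{k+1},\Delta_k\rangle\le\|\Delta_{k+1}\|^2+\|\Delta_k\|^2$ and the hypotheses, we get
\[
R_k\le(1-\alpha_{k+1}-\eta)\|\Delta_{k+1}\|^2+(\alpha_k-\alpha_k^2)\|\Delta_k\|^2 .
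\]
Put $W_k=F(x^k)-F^*+\alpha_k\|\Delta_k\|^2/(2\lambda_k)$. The choice $z=x^k$ now gives $W_{k+1}+\eta\|\Delta_{k+1}\|^2/(2\lambda_k)\le W_k+\epsilon_k$ for $k\ge2$, and (i) follows by telescoping. So does (ii), since the differences between $x^k$, $y^k$ and $w^k$ tend to zero. Finally, (i) shows that (\ref{key}) holds with the summable errors $\epsilon_k+|R_k|/(2\lambda_k)$, so the proof of (iii) applies unchanged.
\end{proof}

\section{Convergence Analysis of I-FBS for Sparse Optimization}\label{sec:so}

The local analysis in \cite{JM15} rests on a finite identification theorem, which follows quickly from Corollary \ref{cor:rate}. As in \cite{LFP,NSH}, we read off the manifold from the subgradients $v^k$.

For Problem SO, fix $x^*\in X^*$ and put $h^*=\nabla f(x^*)$, so that $-h^*\in\partial g(x^*)$. For every $x$,
\begin{equation}\label{gradgap}
\frac1{2L}\|\nabla f(x)-h^*\|^2\le f(x)-f(x^*)-\langle h^*,x-x^*\rangle\le F(x)-F^* .
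\end{equation}
The first inequality holds for any convex function with $L$-Lipschitz gradient \cite[Theorem 2.1.5]{Nes}, and the second is the subgradient inequality for $g$. In particular, $h^*$ does not depend on the choice of $x^*$. Following \cite{HYZ}, let
\[
D=\{i:|h_i^*|<\rho\},\qquad E=\{i:|h_i^*|=\rho\},\qquad\omega=\min_{i\in D}(\rho-|h_i^*|),
\]
with $\omega=+\infty$ if $D$ is empty.

\begin{theorem}\label{thm:finite}
For Problem SO, let Assumption 1 hold and let $x^*\in X^*$. Let $0<\lambda_1\le\lambda_2\le\cdots\le1/L$ and $0\le\alpha_k\le\overline\alpha<1$, and let $C$ be as in (\ref{C}). Then the iterates of I-FBS satisfy
\begin{align}
\sgn\big(y_i^k-\lambda_{k-1}\nabla f(y^k)_i\big)&=-h_i^*/\rho&&\forall i\in E,\quad k>2+25C/(\lambda_1\rho)^2,\label{sign}\\
x_i^k=y_i^k&=0&&\forall i\in D,\quad k>4+25C/(\lambda_1\omega)^2.\label{zero}
\end{align}
\end{theorem}

\begin{proof}
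Both $\|\Delta_k\|^2$ and $\|\Delta_{k+1}\|^2$ are at most $2\lambda_kV_k$, and $F(x^{k+1})-F^*\le V_k$. Hence (\ref{resid}), (\ref{gradgap}) and (\ref{C}) give, for $k\ge2$,
\[
\|v^{k+1}+h^*\|\le4\sqrt{2V_k/\lambda_k}+\sqrt{2LV_k}\le5\sqrt{2V_k/\lambda_1}\le\frac5{\lambda_1}\sqrt{\frac C{k-1}} .
\]
Since $v^k\in\partial g(x^k)$, we have $v_i^k=\rho\sgn(x_i^k)$ whenever $x_i^k\ne0$.

For $i$ and $k$ as in (\ref{sign}), $|v_i^k+h_i^*|<\rho$, so $v_i^k$ is nonzero and has the sign of $-h_i^*$. Because $x_i^kv_i^k\ge0$, the same is true of $x_i^k+\lambda_{k-1}v_i^k=y_i^k-\lambda_{k-1}\nabla f(y^k)_i$.

For $i\in D$ and $k>2+25C/(\lambda_1\omega)^2$, we have $|v_i^k|<|h_i^*|+\omega\le\rho$, so $x_i^k=0$. Since $y^k$ is a linear combination of $x^{k-1}$ and $x^{k-2}$, (\ref{zero}) follows.
\end{proof}

The index $k-1$ in (\ref{sign}) is that of the revised statement \cite[Theorem 2]{JM16}. Our constants differ from those of \cite[Theorem 5.1]{JM15}, which cannot hold as printed: they are negative when $x^1=x^*$, $\alpha_k=\underline\alpha=\overline\alpha=1/2$, $\lambda_k=1/L$, $L>3$, and $x^0$ is far from $x^*$.

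Identification without explicit bounds needs only $v^k\to-h^*$. This holds whenever $x^k$ and $\alpha_k$ are bounded, $\inf\lambda_k>0$, and $\Delta_k\to0$. Indeed, the subgradients $\nabla f(x^k)+v^k\in\partial F(x^k)$ then tend to zero by (\ref{resid}), so $F(x^k)\to F^*$ and (\ref{gradgap}) applies. This covers the setting of \cite[Theorem 5.2]{JM15}.

\section{Conclusions}

When the momentum is eventually bounded away from one, the resting points of I-FBS behave like the iterates of FBS with summable errors. This gives the global convergence theorem of Johnstone and Moulin without any second-order recursion. The same inequality supplies an objective rate and a bound on the identification period. The method relies on the boundedness of $t_k$, so it does not reach the FISTA regime $\alpha_k\to1$, for which we refer to \cite{CD,JR,BFN}.

\end{document}
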